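# Overlapping Cuts and the Characterization of the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut of a random probability measure is a finite family of disjoint sets whose conditional distributions are jointly independent of the rest of the measure. We give a necessary and sufficient condition for an arbitrary family of cuts to characterize the Dirichlet process, among the random probability measures with a given mean whose finite-dimensional vectors are positive and have supports with nonempty interior. The sets must be connected by overlaps, cover the space, generate its σ-field and satisfy a density condition in $L^1$. When each cut consists of a single set, the density condition disappears and nondegeneracy replaces the support assumption. In particular, a prior with full weak support that is tail-free for two trees of intervals without a common division point is a Dirichlet process.

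Keywords: Dirichlet process, Gamma process, neutrality, Bayesian cut, tail-free process.

AMS Primary: 62E10. Secondary: 60G57, 62F15.

## 1. Introduction

Rolin (1992, Theorem 5.3) showed that, degenerate cases apart, a random probability measure $F$ is a Dirichlet process if, for every set $B$, the conditional distribution on $B$ is independent of the restriction of $F$ to $B^c$. Pólya trees and tail-free processes satisfy infinitely many relations of this kind without being Dirichlet. The question is therefore which families of relations force the Dirichlet process.

We give two answers. Theorem 5.3 concerns Rolin's relation, imposed on an arbitrary family of sets. Such a family characterizes the Dirichlet process among nondegenerate priors if and only if it is connected by overlaps, covers the space and generates its σ-field. Theorem 5.2, the main result, also allows the weaker relations which define tail-free processes, where the conditional distributions on the blocks of a partition may depend on each other. It is stated for priors satisfying a support assumption, which cannot be omitted, and its criterion contains one further, linear, condition.

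Section 2 gives the definitions. Section 3 uses the Gamma process to pass from linear prediction to the Dirichlet process. Section 4 proves that overlapping cuts produce linear prediction. The characterizations are in Section 5 and some consequences are in Section 6.

## 2. Cuts and Overlapping Sets

Let $(S,\mathcal S)$ be a standard Borel space and $\mu$ a probability measure on it, not necessarily diffuse. Sets are identified modulo $\mu$-null sets, and the union of a family means its essential union. For a random probability measure $F$ with mean $\mu$, we write
$$F(f)=\int f\,dF,\qquad F^B=F(\cdot\mid B),\qquad \mathcal F_Z=\sigma\{F(D\cap Z):D\in\mathcal S\}.$$

We use the following facts from Rolin (1992, Theorems 2.3 and 2.4, formula (3.6) and Corollary 5.5). A Gamma process $\xi\sim\mathcal Ga(1,\alpha\mu)$ is characterized by
$$-\ln E[e^{-\xi(\varphi)}]=\alpha\mu(\ln(1+\varphi)),\qquad \varphi\ge0 .$$
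Its normalization is the Dirichlet process $\mathcal Di(\alpha\mu)$ and is independent of $\xi(S)$. For a Dirichlet process and a finite partition into non-null sets, the conditional distributions on these sets and the vector of their masses are mutually independent. The conditional distribution on $B$ is $\mathcal Di(\alpha\mu|_B)$.

**Definition 2.1.** *A set $B$ is proper if $0<\mu(B)<1$ and $B$ is not an atom of $\mu$. A grouping is a finite nonempty family $\pi$ of disjoint proper sets, called its blocks. Its remainder $Z_\pi$ is the complement of their union. The grouping is a cut of $F$ if $F(B)>0$ a.s. for all $B\in\pi$ and*
$$\{F^B:B\in\pi\}\ \perp\!\!\!\perp\ \sigma\{F(B):B\in\pi\}\vee\mathcal F_{Z_\pi}.\tag{2.1}$$

The term is borrowed from Florens, Mouchart and Rolin (1990). For $\pi=\{B\}$, (2.1) is Rolin's relation $F^B\perp\!\!\!\perp\mathcal F_{B^c}$. For $Z_\pi=\emptyset$, it is the relation satisfied at each level of a tail-free process. Requiring in addition that the $F^B$ be mutually independent amounts to requiring that each $\{B\}$ be a cut. Nothing is lost by leaving atoms of $\mu$ in the remainder, since the conditional distribution on an atom is trivial. Every grouping is a cut of a Dirichlet process.

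From now on $\mathcal P$ is a nonempty family of groupings, of any cardinality. We denote by $\mathcal B$ the family of all their blocks, by $\mathcal A$ the algebra generated by $\mathcal B$, and by $\mathcal Z$ the σ-field generated by the remainders.

**Definition 2.2.** *$F$ is rich if, for every finite partition of $S$ into non-null sets $D_1,\dots,D_k\in\mathcal A$, the vector $(F(D_1),\dots,F(D_k))$ has a.s. positive coordinates and the support of its distribution has nonempty interior in the simplex.*

No density is assumed. Two sets $B$ and $C$ *overlap* if $B\cap C$, $B\setminus C$ and $C\setminus B$ are all non-null. The words *connected* and *component* refer to the graph of this relation. Our conditions are the following.

**(C1)** $\mathcal B$ is connected and its union is $S$.

**(C2)** $\mathcal B$ generates $\mathcal S$ modulo null sets.

**(C3)** For each atom $Z$ of $(\mathcal Z,\mu)$, the constants and the indicators of the blocks span a dense subspace of $L^1(\mu^Z)$.

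If all remainders are empty, (C3) says that the indicators of the blocks span a dense subspace of $L^1(\mu)$.

**Lemma 2.3.** *The union of a component of $\mathcal B$ overlaps no block. Condition (C1) holds if and only if every component has union $S$.*

**Proof:** Let $\mathcal C$ be a component with union $U$. Its members lie in $U$, so consider a block $D\notin\mathcal C$. Each member of $\mathcal C$ is contained in $D$, contains $D$, or is disjoint from $D$. If $B\in\mathcal C$ lies in $D$ and $B'\in\mathcal C$ overlaps $B$, then $B'$ meets $D$ without containing it, so $B'\subset D$. Hence $D\supset U$ as soon as $D$ contains one member of $\mathcal C$. Otherwise $D\subset U$ or $D\cap U=\emptyset$. This proves the first statement.

Suppose that every component has union $S$. Since $S$ is not a block, no block contains a member of another component. Blocks of different components are then disjoint, so there is only one component. The converse is clear. ∎

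This argument is classical in the theory of modular decomposition (Chein, Habib and Maurer (1981)). Overlaps play a similar role in the theorem of Gorman (1968) on separable utility functions.

## 3. Linear Prediction and the Gamma Process

Let $X_1,X_2,\dots$ be a sample from $F$ and let $0<\alpha<\infty$.

**Definition 3.1.** *$\mathcal W_\alpha(F)$ is the set of bounded measurable $f$ such that, for all $n$,*
$$E[f(X_{n+1})\mid X_1,\dots,X_n]=\frac{\alpha\mu(f)+\sum_{i\le n}f(X_i)}{\alpha+n}.$$
*Equivalently, for all bounded measurable $g_1,\dots,g_n$,*
$$(\alpha+n)E\Big[F(f)\prod_iF(g_i)\Big]=\alpha\mu(f)E\Big[\prod_iF(g_i)\Big]+\sum_iE\Big[F(fg_i)\prod_{j\ne i}F(g_j)\Big].\tag{3.1}$$

This is a linear space containing the constants. Among bounded functions it is closed for convergence in $L^1(\mu)$. In this section $\xi=TF$, where $T\perp\!\!\!\perp F$ is gamma with shape $\alpha$ and scale $1$.

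**Lemma 3.2.** *Let $\rho$ be a finite partition of $S$ into non-null sets whose indicators belong to $\mathcal W_\alpha(F)$. Then the $\xi(D)$, $D\in\rho$, are independent gamma variables with shapes $\alpha\mu(D)$, and they are jointly independent of $\{F^D:D\in\rho\}$.*

**Proof:** Let $\Phi=\prod_{i\le n}\xi(D_i)$, $n\ge0$, where each $D_i$ lies in a member of $\rho$. Let $m_D$ be the number of the $D_i$ lying in $D$. Since $E[T^{n+1}]=(\alpha+n)E[T^n]$, (3.1) gives $E[\xi(D)\Phi]=(\alpha\mu(D)+m_D)E[\Phi]$. By iteration,
$$E\Big[\Phi\prod_{D\in\rho}\xi(D)^{k_D}\Big]=E[\Phi]\prod_{D\in\rho}\frac{\Gamma(\alpha\mu(D)+m_D+k_D)}{\Gamma(\alpha\mu(D)+m_D)} .$$
Products of gamma distributions are determined by their moments, so $\Phi=1$ gives the first statement. In general, weighting the probability by $\Phi$ raises the shapes by $m_D$, as does weighting by $\prod\xi(D)^{m_D}$. Therefore $\Phi/\prod\xi(D)^{m_D}$ has a constant conditional expectation given the $\xi(D)$. This ratio is an arbitrary monomial in the values of the $F^D$, which are bounded, and the independence follows. ∎

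In particular, $F$ is Dirichlet when all bounded functions are predicted linearly. This is known; see Lo (1991), and also Diaconis and Ylvisaker (1979) and Zabell (1982). In the presence of cuts, far fewer functions are needed.

**Proposition 3.3.** *Suppose that every $\pi\in\mathcal P$ is a cut of $F$ and that (C2) and (C3) hold. Suppose that $\mathbf 1_Z$ and $\mathbf 1_{B\cap Z}$ belong to $\mathcal W_\alpha(F)$ whenever $B\in\mathcal B$ and $Z$ is $S$ or a finite intersection of remainders. Then $F\sim\mathcal Di(\alpha\mu)$.*

**Proof:** By the monotone class theorem, the last hypothesis holds for all $Z\in\mathcal Z$.

The sets $Z$ such that $\xi|_Z\perp\!\!\!\perp\xi|_{Z^c}$ are closed under complements, intersections and monotone limits, so they form a σ-field. It contains each non-null remainder $Z_\pi$. Indeed, Lemma 3.2 applies to $\pi\cup\{Z_\pi\}$, and $\{F^B:B\in\pi\}\perp\!\!\!\perp F^{Z_\pi}$ by (2.1). The restrictions of $\xi$ to disjoint sets of $\mathcal Z$ are therefore mutually independent. It suffices to show that $\xi$ is a Gamma process with parameter $\alpha\mu$ on each atom of $(\mathcal Z,\mu)$ and on the atomless part $S_0$.

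On an atom, (C3) shows that the indicator of every measurable subset is in $\mathcal W_\alpha(F)$, and Lemma 3.2 gives the result.

For $S_0$, fix a function $\varphi\ge0$ of the indicators of finitely many blocks $B_1,\dots,B_m$. Let $Z\in\mathcal Z$ with $\mu(Z)=\varepsilon>0$. By Lemma 3.2, $\xi(Z)\perp\!\!\!\perp F^Z$. Hence $E[F^Z]=\mu^Z$ and
$$E[e^{-\xi(\varphi\mathbf 1_Z)}]=E[(1+F^Z(\varphi))^{-\alpha\varepsilon}].$$
By the same lemma, $F^Z(B_j)$ has a possibly degenerate beta distribution whose parameters add up to $\alpha\varepsilon$. Thus $E[F^Z(B_j)F^Z(B_j^c)]\le\alpha\varepsilon$. For any probability measure $G$,
$$|\ln(1+G(\varphi))-G(\ln(1+\varphi))|\le\operatorname{Var}_G(\varphi)\le\|\varphi\|_\infty^2\sum_jG(B_j)G(B_j^c).$$
It follows that, uniformly in $Z$,
$$-\ln E[e^{-\xi(\varphi\mathbf 1_Z)}]=\alpha\int_Z\ln(1+\varphi)\,d\mu+O(\varepsilon^2).$$
Divide $S_0$ into $N$ sets of $\mathcal Z$ of equal measure, add these relations and let $N\to\infty$. We obtain the Laplace functional of the Gamma process on $S_0$ at $\varphi$. By (C2), such functions determine the distribution. ∎

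## 4. Overlapping Cuts on a Finite Set

Let $p$ be a random probability on a finite set $V$, with all $E[p_v]>0$. Here a cut is written as a partition $\pi$ of $V$, the points of the remainder being singleton blocks. A union of blocks is called *$\pi$-saturated*, and $L_\pi$ is the space of functions constant on each block. Vectors $x\in\mathbb R^V$ are also viewed as measures, and $x_\pi=(x(B))_{B\in\pi}$.

For $t\in[0,\infty)^V$, let $P_t$ be the probability with density proportional to $\prod p_v^{t_v}$, and put $|t|=t(V)$. For integer $t$ this is the posterior given the counts $t$. With $e_v$ the unit mass at $v$, define
$$q(t)=E_t[p],\qquad K_tf(v)=\frac{E_t[p_v\,p(f)]}{q_v(t)}=q(t+e_v)(f).$$
We call $t$ *admissible* if $P_t$ is defined and all $q_v(t)>0$. Inner products are taken in $L^2(q)$, with $q=q(t)$. We write $E^q_\pi$ for the orthogonal projection on $L_\pi$, and $d_B=\mathbf 1_B/q(B)$. For a random variable $Y$ in $[0,1]$ with $0<E[Y]<1$, put
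$$\kappa(Y)=\frac{\operatorname{Var}Y}{E[Y](1-E[Y])}.$$
Then $\kappa(Y)<1$ unless $Y\in\{0,1\}$ a.s.

**Lemma 4.1.** *For admissible $t$, $K_t$ is self-adjoint. If $\pi$ is a cut, $K_t$ commutes with $E_\pi^q$, and both $q(t)_\pi$ and the restriction of $K_t$ to $L_\pi$ depend only on $t_\pi$.*

**Proof:** We have $\langle f,K_tg\rangle=E_t[p(f)p(g)]$. The density of $P_t$ is the product of $\prod_Bp(B)^{t(B)}$ and a function of the $p^B$. So $\pi$ remains a cut under $P_t$, and the distribution of $p_\pi$ depends only on $t_\pi$. For $f\in L_\pi$ and $v\in B\in\pi$, this gives $K_tf(v)=E_t[p(B)p(f)]/E_t[p(B)]$. Thus $L_\pi$ is invariant, and the commutation follows from self-adjointness. ∎

**Lemma 4.2.** *Let $W$ be a space of functions containing a nonconstant indicator $\mathbf 1_B$. Suppose that every integer $t$ is admissible and that*
$$K_tf=\lambda_{|t|}f+(1-\lambda_{|t|})\,q(t)(f),\qquad f\in W,\tag{4.1}$$
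*for some numbers $\lambda_n$. Then $\lambda_0=\kappa(p(B))$. If $\lambda_0=1/(1+\alpha)$ with $0<\alpha<\infty$, then $W\subset\mathcal W_\alpha(p)$.*

**Proof:** The value of $\lambda_0$ follows by computing $\langle\mathbf 1_B,K_0\mathbf 1_B\rangle$. For $|t|=n$,
$$q(t+e_v+e_w)(f)=\lambda_{n+1}f(w)+(1-\lambda_{n+1})\{\lambda_nf(v)+(1-\lambda_n)q(t)(f)\}.$$
Symmetry in $v$ and $w$ gives $\lambda_{n+1}=(1-\lambda_{n+1})\lambda_n$, so $\lambda_n=1/(\alpha+n+1)$. By induction, $(\alpha+|t|)\,q(t)(f)=\alpha q(0)(f)+t(f)$. ∎

We first treat cuts consisting of one set.

**Proposition 4.3.** *Let $\mathcal C$ be a connected family of at least two subsets of $V$, which covers $V$ and separates its points. If $\{B\}$ is a cut for each $B\in\mathcal C$, then $p$ is constant or has a Dirichlet distribution.*

**Proof:** Fix an admissible $t$. Let $E_B$ be the projection associated with $\{B\}$, which averages a function on $B$ and leaves it unchanged elsewhere.

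Let $B,C\in\mathcal C$ overlap and put $U=B\cup C$. Let $M$ be the plane of centered functions which vanish outside $U$ and are constant on $B\setminus C$, $B\cap C$ and $C\setminus B$. Its orthogonal complement is spanned by the functions constant on $U$ and the centered functions carried by one of these three sets. On this complement $E_B$ and $E_C$ commute. On $M$ they are the projections on the distinct lines spanned by $d_B-d_U$ and $d_C-d_U$, and
$$\langle d_B-d_U,d_C-d_U\rangle=-\frac{q(B\setminus C)\,q(C\setminus B)}{q(B)q(C)q(U)}\ne0 .$$
So $M$ is the range of $E_BE_C-E_CE_B$ and is invariant under $K_t$. Both lines are eigenlines and they are not orthogonal. Hence $K_t$ is scalar on $M$.

If $C$ also overlaps $B'$, the vectors $d_C-d_{B\setminus C}$ and $d_C-d_{B'\setminus C}$ have a positive inner product. By connectedness, the scalar is the same number $\lambda(t)$ for all overlapping pairs.

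Put $N=\ker(K_t-\lambda(t))$. The space $W=\{f:f-q(f)d_B\in N\}$ does not depend on $B\in\mathcal C$. It contains each $\mathbf 1_B$ and is stable under each $E_B$. It is therefore stable under
$$f\mapsto f\mathbf 1_B=f-E_Bf+q^B(f)\mathbf 1_B.$$
Since $\mathcal C$ covers $V$ and separates points, $W=\mathbb R^V$. In particular $1-d_B\in N$, so all centered functions lie in $N$. This means that
$$q(t+e_v)=\lambda(t)e_v+(1-\lambda(t))q(t).\tag{4.2}$$

Now $\lambda(t)$ is the value of $\kappa(p(B))$ under $P_t$. It is less than $1$, because $p(B)>0$ a.s. and $q(B)<1$. By induction all integer $t$ are admissible. Compute $q(t+e_v+e_w)$ from (4.2) in both orders and evaluate at a third point of $V$. This gives $\lambda(t+e_v)=\lambda(t+e_w)$, so on integer vectors $\lambda$ depends only on $|t|$. If $\lambda(0)=0$, all $p(f)$ have variance zero. Otherwise Lemmas 4.2 and 3.2 apply. ∎

For cuts with several blocks, the commutation relations at one value of $t$ are not enough, and we shall let $t$ vary. A *selector* of $\pi$ is a map $s:V\to V$ which sends all the points of each block $B$ to a single point $s(B)\in B$.

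**Proposition 4.4.** *Suppose that $p$ has a.s. positive coordinates and that its support has nonempty interior in the simplex. Let $\mathcal Q$ be a family of cuts of $p$ such that only $\emptyset$ and $V$ are saturated for all of them. Let $\mathcal C$ be a connected family of at least two of their blocks, containing at least one block of each $\pi\in\mathcal Q$.*

*Then there exist $\alpha\in(0,\infty)$ and a linear space $W\subset\mathcal W_\alpha(p)$ such that*

*(i) $1\in W$, and $\mathbf 1_B\in W$ and $\kappa(p(B))=1/(1+\alpha)$ for all $B\in\mathcal C$;*

*(ii) $f\circ s\in W$ for all $f\in W$ and all selectors $s$ of members of $\mathcal Q$.*

**Proof:** All $t$ are admissible. The maps $q(t)$ and $K_t$ are real analytic on $(0,\infty)^V$ and continuous on its closure.

*Step 1: $q$ and $|t|$ are local coordinates.* Let $J$ be a closed ball contained in the open simplex and in the support of $p$. For $w\in J$, the density of $P_{\tau w}$ is proportional to $e^{-\tau H(w,p)}$, where
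$$H(w,p)=\sum_v w_v\ln(w_v/p_v)\ge\tfrac12\|w-p\|^2.$$
For $\varepsilon>0$, the probability $P[H(w,p)<\varepsilon^2/4]$ is positive and lower semicontinuous in $w$. It is thus at least some $c>0$ on $J$, and
$$P_{\tau w}[\|p-w\|\ge\varepsilon]\le c^{-1}e^{-\tau\varepsilon^2/4}.$$
Hence $q(\tau w)\to w$ uniformly on $J$ as $\tau\to\infty$. For large $\tau$ and $y$ near the center of $J$, the map $w\mapsto w+y-q(\tau w)$ sends $J$ into itself. By Brouwer's theorem, the image of $w\mapsto q(\tau w)$ contains a ball. By Sard's theorem, its Jacobian is not identically zero.

Consequently $\Theta(t)=(q(t),|t|)$ maps some open set $O$ diffeomorphically onto $Q\times I$, where $Q$ is an open ball of the simplex and $I$ an interval.

Let $R_\pi=\{x:x_\pi=0\}$. By Lemma 4.1, the differential of $\Theta$ maps $R_\pi$ into $R_\pi\times\{0\}$. On $O$ it is injective, so it maps $R_\pi$ onto that space. Therefore, for fixed $\tau\in I$, $t_\pi$ is constant as $q$ moves in a convex set $Q\cap(q+R_\pi)$. We call such a set a *$\pi$-fiber*. Writing $K(q)$ for $K_t$, with $\tau$ fixed, we have shown that
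$$K(q)|_{L_\pi}\ \text{ is constant on each $\pi$-fiber.}\tag{4.3}$$

*Step 2: an overlap produces an eigenvector.* Let $B\in\pi$ and $C\in\sigma$ overlap, with $\pi,\sigma\in\mathcal Q$. The sets saturated for both $\pi$ and $\sigma$ form an algebra. Let $U$ be its atom containing $B\cup C$. We claim that $d_B-d_U$ is an eigenvector of $K(q)$ for every $q\in Q$.

Put $A=K(q)|_{L_\pi}$. For $x$ in the affine space $\mathbb A=q+R_\pi$ and $D\in\sigma$, put
$$u_D(x)=\sum_{G\in\pi}\frac{x(G\cap D)}{q(G)}\mathbf 1_G .$$
By (4.3) and Lemma 4.1, for $x\in Q\cap\mathbb A$ the operator $A$ commutes with
$$E^x_\pi E^x_\sigma|_{L_\pi}=\sum_{D\in\sigma}\frac{\langle u_D(x),\,\cdot\,\rangle\,u_D(x)}{x(D)}.\tag{4.4}$$
The inner product on $L_\pi$ does not depend on $x$, so the right side is rational in $x$. It therefore commutes with $A$ wherever it is defined on $\mathbb A$, including at vectors with negative coordinates.

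Fix a block $D\subset U$ of $\sigma$. Since $U$ contains at least two such blocks, $D$ is not $\pi$-saturated. So mass can be moved into $D$ within a block of $\pi$. This move increases $x(D)$ and increases no $x(D')$ with $D'\in\sigma$, $D'\neq D$. As $q(D)$ and $q(D')$ are positive, $x(D')$ is not a multiple of $x(D)$ on $\mathbb A$. Thus $\mathbb H=\{x\in\mathbb A:x(D)=0\}$ is a hyperplane on which no other denominator of (4.4) vanishes identically.

Multiply the commutation relation by $x(D)$ and restrict it to $\mathbb H$. We find that $A$ commutes with $\langle u_D(x),\cdot\rangle u_D(x)$ on a dense subset of $\mathbb H$, hence on all of it. So each $u_D(x)$, $x\in\mathbb H$, lies in an eigenspace of $A$. These vectors form an affine space and there are finitely many eigenspaces. They consequently lie in a single eigenspace.

To identify their span, let $D^\circ$ be the union of the blocks of $\pi$ contained in $D$. Divide $U$ into *pieces*: the nonempty sets $D^\circ$, and the blocks of $\pi$ contained in no block of $\sigma$. In particular $B$ is a piece. As $x$ ranges over $\mathbb A$, the function $u_D(x)$ equals $1$ on $D^\circ$, takes arbitrary values on the other pieces meeting $D$, and vanishes elsewhere. Its mean is $x(D)$. The span of $\{u_D(x):x\in\mathbb H\}$ is thus the space of all centered combinations of indicators of pieces meeting $D$.

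Hence $d_G-d_{G'}$ is an eigenvector whenever two distinct pieces $G,G'$ meet a common block of $\sigma$. The graph so defined on the pieces is connected, because $U$ is an atom. Adjacent edges have the same eigenvalue, because
$$\langle d_G-d_{G'},d_G-d_{G''}\rangle=1/q(G)\ne0 .$$
All differences $d_G-d_{G'}$ therefore lie in one eigenspace. Since $d_U$ is a convex combination of the $d_G$, the claim follows.

*Step 3: the eigenvalue depends only on $\tau$.* By symmetry $d_C-d_U$ is also an eigenvector. We have
$$\langle d_B-d_U,d_C-d_U\rangle=\frac{q(B\cap C)}{q(B)q(C)}-\frac1{q(U)},$$
which is a nonzero rational function of $q$. The two eigenvalues agree on a dense subset of $Q$. Being Rayleigh quotients, they are smooth in $q$, so they agree everywhere. Thus $d_B-d_C$ is an eigenvector. By (4.3), its eigenvalue is constant on the $\pi$-fibers and on the $\sigma$-fibers.

If $C$ overlaps both $B$ and $B'$, then
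$$\langle d_B-d_C,d_{B'}-d_C\rangle\ge\frac1{q(C)}-\frac1{q(B)}-\frac1{q(B')} .$$
This is positive somewhere in the simplex, so the left side is again a nonzero rational function. The same argument shows that the two eigenvalues coincide on $Q$.

By connectedness, all $d_B-d_C$ with $B,C\in\mathcal C$ lie in one eigenspace $N(q)$. Its eigenvalue $\lambda$ is constant on the $\pi$-fibers for every $\pi\in\mathcal Q$. Since $\bigcap_\pi L_\pi$ consists of the constants, the spaces $R_\pi$ span $\{x:x(V)=0\}$. Hence $\lambda$ is constant on $Q$.

*Step 4: the space $W$.* Let $W$ be the space of all $f$ such that $f-q(f)d_B\in N(q)$ for every $(q,\tau)\in Q\times I$. It does not depend on $B\in\mathcal C$, and it contains each $\mathbf 1_B$.

Let $f\in W$ and $\pi\in\mathcal Q$, and choose $B\in\pi\cap\mathcal C$. Fix $(q,\tau)$ and put
$$g_x=\sum_{G\in\pi}\frac{x(f\mathbf 1_G)}{q(G)}\mathbf 1_G,\qquad x\in q+R_\pi.$$
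For $x$ in the fiber of $q$, Lemma 4.1 and (4.3) give
$$g_x-q(g_x)d_B=E^x_\pi\big(f-x(f)d_B\big)\in N(x)\cap L_\pi=N(q)\cap L_\pi .$$
The left side is affine in $x$, so it lies in $N(q)$ for all $x\in q+R_\pi$. For a selector $s$, the choice $x=\sum_Gq(G)e_{s(G)}$ gives $g_x=f\circ s$. This proves (ii).

For a suitable selector, $\mathbf 1_D\circ s$ is the indicator of the $\pi$-saturation of $D$. Starting from $B$ and saturating repeatedly, we reach $V$. So $1\in W$, and consequently $f-q(f)\in N(q)$ for all $f\in W$.

*Step 5: analytic continuation.* Define $\lambda(t)$, for all $t$, as the value of $\kappa(p(B))$ under $P_t$. On $O$ we have proved that
$$K_tf=\lambda(t)f+(1-\lambda(t))q(t)(f)\quad(f\in W),\qquad \frac{\partial\lambda}{\partial t_v}=\frac{\partial\lambda}{\partial t_w}\quad(v,w\in V).$$
These analytic identities extend to $(0,\infty)^V$. By continuity, (4.1) holds for all $t\ge0$. Finally $0<\lambda(0)<1$, since $p(B)$ is nonconstant with values in $(0,1)$. Lemma 4.2 completes the proof. ∎

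## 5. Characterization of the Dirichlet Process by a Family of Cuts

We return to $(S,\mathcal S)$. The first theorem shows what (C1) alone implies.

**Theorem 5.1.** *Let $F$ be rich with mean $\mu$, let every $\pi\in\mathcal P$ be a cut of $F$, and assume (C1). Then there is $\alpha\in(0,\infty)$ such that (3.1) holds for all bounded $\sigma(\mathcal B)$-measurable $g_i$, and for $f=\mathbf 1_Z$ and $f=\mathbf 1_{B\cap Z}$. Here $B\in\mathcal B$, and $Z$ is $S$ or a finite intersection of remainders. In particular, $F(B)\sim\mathrm{Be}[\alpha\mu(B),\alpha\mu(B^c)]$ for every block $B$.*

**Proof:** By a monotone class argument we may take $g_i=\mathbf 1_{D_i}$ with $D_i\in\mathcal A$. Write $Z=Z_{\pi_1}\cap\dots\cap Z_{\pi_\ell}$, $\ell\ge0$, and fix a block $B_0$ once and for all.

By (C1), there are finite connected families $\mathcal C_k\subset\mathcal B$, with at least two members, whose unions have measure tending to $1$. We choose them to contain $B_0$, $B$ and all the blocks of $\pi_1,\dots,\pi_\ell$. Let $\mathcal Q_k$ consist of $\pi_1,\dots,\pi_\ell$ and, for each member of $\mathcal C_k$, one grouping of which it is a block.

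The $D_i$ and the blocks of $\mathcal Q_k$ divide $S$ into finitely many non-null cells. Each $\pi\in\mathcal Q_k$ induces a partition of the set of cells, in which the cells of $Z_\pi$ are singletons. The sets saturated for all these partitions form an algebra. Let $U_k$ be its atom containing $B_0$. By connectedness, $U_k$ contains every member of $\mathcal C_k$.

Let $p$ be the vector of $F^{U_k}$-probabilities of the cells of $U_k$. It is positive, and its support has nonempty interior because normalization is a continuous open map. Each $\pi\in\mathcal Q_k$ induces a cut of $p$, because $F(U_k)$ is measurable for the right side of (2.1). Proposition 4.4 provides $\alpha_k$ and $W$. For $h\in W$ and a selector $s$ of $\pi_j$,
$$h\,\mathbf 1_{Z_{\pi_j}}=h\circ s-\sum_{G\in\pi_j}h(s(G))\mathbf 1_G\in W .$$
So the restriction of $f$ to $U_k$ lies in $W$. Hence (3.1) holds for $F^{U_k}$, with the constant $\alpha_k$ and the mean $E[F^{U_k}]$.

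Now $\sup_D|F^{U_k}(D)-F(D)|\le F(U_k^c)$, which tends to $0$ in mean. Thus
$$\frac1{1+\alpha_k}=\kappa(F^{U_k}(B_0))\longrightarrow\kappa(F(B_0))\in(0,1).$$
The limit defines $\alpha$, independently of $f$ and the $D_i$, and (3.1) passes to the limit. Taking $f=g_i=\mathbf 1_B$ gives the moments of the beta distribution. ∎

**Theorem 5.2.** *Let $\mathcal P$ be any nonempty family of groupings. The following are equivalent.*

*(i) Every rich random probability measure with mean $\mu$, for which all $\pi\in\mathcal P$ are cuts, is a Dirichlet process.*

*(ii) Conditions (C1), (C2) and (C3) hold.*

**Proof:** Theorem 5.1 and Proposition 3.3 show that (ii) implies (i). For the converse we give a counterexample for each condition. Each has mean $\mu$. Each is also rich, its vector on any finite partition into non-null sets being positive with full support.

*Suppose that (C1) fails.* By Lemma 2.3, some proper set $U$ overlaps no block. Take independent $F_0\sim\mathcal Di(\mu)$ and $F_1\sim\mathcal Di(2\mu|_U)$, and put
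$$F=F_0(U)F_1+F_0(U^c)F_0^{U^c}.$$
Let $\pi\in\mathcal P$. If $U$ lies in a block of $\pi$, the right side of (2.1) is the same for $F$ and $F_0$, and the $F^B$ are functions of $F_1$ and the $F_0^B$. So $\pi$ is a cut. Otherwise each block lies in $U$ or in $U^c$. Then (2.1) follows from the corresponding relations for the Dirichlet processes $F_1$ and $F_0^{U^c}$, since these and $F_0(U)$ are mutually independent.

If $F$ were Dirichlet, the distribution of $F(U)$ would give $\alpha=1$, and then $F^U\sim\mathcal Di(\mu|_U)$. This is false, because $F^U=F_1$ and $U$ is not an atom.

*Suppose that (C2) fails.* Let $k(x,\cdot)$ be a regular version of $\mu(\cdot\mid\sigma(\mathcal B))$. Take independent $\xi_0,\xi_1\sim\mathcal Ga(1,\mu/2)$ and put
$$\xi=\xi_0+\int k(x,\cdot)\,\xi_1(dx),\qquad F=\xi/\xi(S).$$
For $G\in\sigma(\mathcal B)$ we have $k(\cdot,G)=\mathbf 1_G$ a.e. So $\xi|_G$ is a linear function of $(\xi_0|_G,\xi_1|_G)$, with the same total mass. This pair is a Gamma process on two copies of $G$. Hence $F^G\perp\!\!\!\perp\xi(G)$, and the restrictions of $\xi$ to disjoint sets of $\sigma(\mathcal B)$ are independent. Every $\pi\in\mathcal P$ is therefore a cut. The support is full because $\xi_1(S)/\xi(S)$ can be arbitrarily small, independently of $\xi_0/\xi_0(S)$.

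If $F$ were Dirichlet, the mass of any block would give $\alpha=1$, and $\xi$ would be $\mathcal Ga(1,\mu)$. But for $D$ not in $\sigma(\mathcal B)$ modulo null sets,
$$\operatorname{Var}\xi(D)=\tfrac12\mu(D)+\tfrac12\mu\big(k(\cdot,D)^2\big)<\mu(D).$$

*Suppose that (C3) fails on the atom $Z$.* By the Hahn–Banach theorem there is $h\neq0$, vanishing outside $Z$, with $|h|\le1/2$ and $\mu(h)=\mu(h\mathbf 1_B)=0$ for all $B\in\mathcal B$. Let the distribution of $F$ be the equal mixture of $\mathcal Di((1+h)\mu)$ and $\mathcal Di((1-h)\mu)$.

For each $\pi$, either $Z\subset Z_\pi$ or $Z\cap Z_\pi=\emptyset$. In the first case the left side of (2.1) has the same distribution under both components. In the second case the right side does. A mixture of two product measures with a common factor is a product measure, so $\pi$ is a cut.

If $F$ were Dirichlet, we would again have $\alpha=1$, and so $E[F(h)^2]=\frac12\mu(h^2)$. The actual value is $\frac12\mu(h^2)+\frac12\mu(h^2)^2$. ∎

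For Rolin's relation, richness is not needed.

**Theorem 5.3.** *Let $\mathcal B$ be any nonempty family of proper sets. The following are equivalent.*

*(i) Every random probability measure $F$ with mean $\mu$, such that $F(B)>0$ a.s. and $F^B\perp\!\!\!\perp\mathcal F_{B^c}$ for all $B\in\mathcal B$, is a.s. equal to $\mu$ or is a Dirichlet process.*

*(ii) Conditions (C1) and (C2) hold.*

**Proof:** The first two counterexamples above show that (i) implies (ii).

Assume (ii), and let $F$ satisfy the relations without being a.s. equal to $\mu$. By (C2) there is $D\in\mathcal A$ with $\operatorname{Var}F(D)>0$. Fix $B\in\mathcal B$ and a finite partition $\rho\subset\mathcal A$. Choose finite connected families $\mathcal C_k\ni B$, with at least two members, whose unions $U_k$ have measure tending to $1$. We may assume that the algebra generated by each contains $D$ and $\rho$.

Proposition 4.3 applies to $F^{U_k}$ on the non-null cells of $U_k$. For large $k$ this vector is not constant, so it is Dirichlet. Its total parameter satisfies
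$$\frac1{1+\alpha_k}=\kappa(F^{U_k}(D))=\kappa(F^{U_k}(B)).$$
The limit equals both $\kappa(F(D))>0$ and $\kappa(F(B))<1$. Hence $\alpha_k$ tends to some $\alpha\in(0,\infty)$ which does not depend on $\rho$. So $F$ has the distribution of $\mathcal Di(\alpha\mu)$ on $\mathcal A$, and by (C2) on $\mathcal S$. ∎

Theorem 5.3 of Rolin (1992) is the case where $\mathcal B$ consists of all proper sets. Sufficient families of relations were obtained by Darroch and Ratcliff (1971), Fabius (1973), Doksum (1974), James and Mosimann (1980) and Geiger and Heckerman (1997). The closest results are those of Bobecka and Wesołowski (2007) and Sakowicz and Wesołowski (2014) on neutrality with respect to partitions. Danielewska et al. (2023) give a recent account and extensions to graphs. We know of no earlier necessary and sufficient condition for arbitrary families.

## 6. Some Consequences

Let $S$ be an open interval. A *tree* is a nested sequence of finite partitions of $S$ into nondegenerate intervals, whose division points are dense. We call $F$ *tail-free* for the tree if it a.s. charges each of these intervals and the splitting proportions of different levels are independent. Within one level they may be dependent. Each nontrivial level is then a cut.

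Ferguson (1974) pointed out that the division points usually leave their mark on a tail-free prior. Trivial cases apart, only the Dirichlet process is tail-free for all sequences of partitions (Doksum (1974)). The next corollary needs only two.

**Corollary 6.1.** *Let $F$ be tail-free for two trees without a common division point.*

*(i) If the distribution of $F$ has full support for the weak topology, then $F$ is a Dirichlet process.*

*(ii) If in each tree the splits at all nodes are mutually independent, as in a Pólya tree, then $F$ is nonrandom or a Dirichlet process.*

**Proof:** The mean $\mu$ charges every open interval. The union $U$ of a component of $\mathcal B$ is an interval. Suppose that it has an endpoint $a\in S$. For one of the trees $a$ is not a division point, so it is interior to arbitrarily short blocks. These overlap $U$, contrary to Lemma 2.3. Thus $U=S$, and (C1) holds. The blocks of either tree already give (C2) and (C3).

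In case (i), the cells of a common refinement of two levels are nondegenerate intervals, so they have a.s. positive mass. Any probability vector on these cells is realized by a measure carried by their interiors. The masses of the cells are weakly continuous at such a measure. So $F$ is rich, and Theorem 5.2 applies.

In case (ii), each $\{B\}$ is a cut, and Theorem 5.3 applies. ∎

The support assumption cannot be removed from (i), nor therefore from Theorem 5.2. Take a Dirichlet process on $(0,1/2)$ with uniform mean, and average it with its image under $x\mapsto1-x$, as in Dalal (1979). Folding maps the dyadic and triadic trees of $(0,1)$ to trees of $(0,1/2)$. The resulting $F$ is thus tail-free for both. It is random, and it is not Dirichlet, since the mass of $(0,1/2)$ is constant.

The last corollary shows the effect of (C3) and the difference between the two kinds of relations.

**Corollary 6.2.** *Let $\mu$ be uniform on a disc $S$ and let $\Lambda$ be a set of at least two directions. Let $\mathcal B$ consist of the parts into which $S$ is divided by chords with direction in $\Lambda$.*

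*(i) The cuts $\{B\}$, $B\in\mathcal B$, characterize the Dirichlet process among nondegenerate priors with mean $\mu$.*

*(ii) The cuts $\{B,B^c\}$, $B\in\mathcal B$, characterize it among rich priors with mean $\mu$ if and only if $\Lambda$ is infinite.*

**Proof:** When two chords cross, each side of one overlaps each side of the other. Every chord is crossed by chords of each other direction. If $B\subsetneq B'$ come from parallel chords, then $B'$ overlaps $B^c$. This gives (C1). Two directions give (C2), and (i) follows.

For (ii), condition (C3) fails exactly when some bounded $h\ne0$ on $S$ has zero integral on every block. The Fourier transform of such an $h$ is entire and vanishes on the lines through $0$ normal to $\Lambda$. If $\Lambda$ is infinite, every homogeneous term of its Taylor series vanishes, so $h=0$. If $\Lambda$ is finite, a suitable $h$ is obtained by differentiating a nonzero smooth function with compact support in $S$ once along each direction of $\Lambda$. ∎

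The Fourier argument is the classical one for projections of measures (Rényi (1952)).

Condition (C3) also fails for the row and column partitions of a two-way table. Theorem 5.1 and Lemma 3.2 still describe all rich priors having these two cuts: they are exactly those under which every row and every column is predicted linearly, with one common constant $\alpha$. In particular both margins are Dirichlet, without the local independence and density assumptions of Geiger and Heckerman (1997), although the table itself need not be.
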